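# Optimal control of anthracnose in three dimensions: a scaling law and symmetry breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fotsa et al. obtained optimal treatments for a diffusion model of anthracnose on a domain of $\mathbb R^3$. Their controls are $K$-Lipschitz in time with values in $H^1$, and have gradients of $L^2$ norm at most $C$. We ask whether a uniform orchard should then be treated uniformly. We assume that the treatment efficiency exceeds $1/3$ and that the cost has no minimizer among all measurable controls. For constant data this holds on an explicit open range of parameters, provided the season is long. For $K,C\ge1$ we prove that the two bounds cause a loss of order at least
$$\min\{C^{-1},\ \max\{K^{-3/4},\,K^{-2/3}C^{-2/9}\}\}.$$
For constant data this order is attained when $C\le K^{3/4}$, by a multiscale sweep of the domain. It is attained for all $C$ if the initial state and the terminal weight also take their steady values. For constant data, controls depending on only two space coordinates have a loss of order at least $\min\{C^{-1},K^{-2/3}\}$. Hence, in a uniform isotropic ball with $1\ll C\ll K^{3/4}$, no optimal treatment is even axisymmetric.

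**KeyWords:** Anthracnose modelling, relaxed controls, scaling laws, symmetry breaking.

**AMS Classification:** 49J20, 49J45, 92D30.

## I. Introduction

Anthracnose is a fungal disease of coffee, mango and many other crops. Fotsa, Houpa, Bekolle, Thron and Ndoumbe [1] describe its spread in a region $\Omega\subset\mathbb R^3$ through an inhibition rate $\theta$. Under a treatment $u(t,x)\in[0,1]$ of efficiency $\theta_1$, this rate satisfies
$$\partial_t\theta=\alpha\,(1-w(u)\theta)+\operatorname{div}(A\nabla\theta),\qquad w(u)=\frac1{1-\theta_1u},\tag{1}$$
on $Q=(0,T)\times\Omega$, with $\langle A\nabla\theta,n\rangle=0$ on $\partial\Omega$ and $\theta(0)=\theta_0$. The cost is
$$J(u)=\int_Q(\theta^2+k_1u^2)+\int_\Omega k_2\,\theta(T)^2 .$$
It is minimized in [1] over the set $U^{K,C}$ of controls such that
$$\|u(t)-u(t')\|_{H^1(\Omega)}\le K|t-t'|,\qquad \|\nabla u(t)\|_{L^2(\Omega)}\le C\qquad(t,t'\in[0,T]).\tag{2}$$

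### A. Uniform orchards

We call the orchard *uniform* if $\alpha,k_1,k_2,\theta_0$ are constants. Should a uniform orchard be treated uniformly? One might expect so, since diffusion evens out the state and both bounds in (2) penalize spatial variation.

To compare strategies, let $J^*$ be the infimum of $J$ over all measurable controls, and define the losses
$$E(u)=J(u)-J^*,\qquad \mathcal E(K,C)=\min_{u\in U^{K,C}}E(u).$$
We study the case where $J^*$ is not attained. Good controls then alternate rapidly between two doses, and (2) limits how well they can do so.

### B. Results in the literature

Fotsa Mbogne and Thron [2] add impulsive interventions to (1). Neither [1] nor [2] estimates $\mathcal E$. For a different crop model, Maucourt [3] finds that a constant strategy is optimal in a homogeneous situation.

Our preliminary tools are known in other settings. Coron, Gabriel and Shang [4] relax a nonconvex multiplicative control problem and find a steady singular arc. The convexity that we use after taking logarithms is familiar for positive systems [5], [6]. Rates for the regularization of chattering in ordinary differential equations are given in [7].

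The closest results concern microstructure. Müller [8] found the exponent $2/3$ for a singularly perturbed double-well problem in one dimension. The same exponent governs branched twins [9], and diblock copolymers in higher dimensions [10]. Our lower bounds follow the interpolation method of those works and use the Modica–Mortola inequality [11].

Our construction orders cells hierarchically, as is done for rounding controls in [12]. It also exploits the failure of a Sobolev embedding into $L^\infty$ by moving small pieces in turn, an idea used for geodesic distances in [13]. We know of no earlier version of the sweep in Proposition 6 or of the law below.

### C. Controlling anthracnose by sweeps

For $K,C\ge1$ put
$$R(K,C)=\begin{cases}K^{-2/3}C^{-2/9},& C\le K^{3/8},\\ K^{-3/4},&K^{3/8}\le C\le K^{3/4},\\ C^{-1},&C\ge K^{3/4}.\end{cases}\tag{3}$$
This is the expression in the abstract. Suppose that the data are bounded and nondegenerate, that $\theta_1>1/3$, and that $J^*$ is not attained. We prove the following.

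- One always has $\mathcal E\ge cR$.
- In a uniform orchard, $\mathcal E$ has exactly the order $R$ in the first two regimes. For steady data this holds in all three.
- In a uniform orchard, a control which depends on only two coordinates in a fixed chart, however small, loses at least $c\min\{C^{-1},K^{-2/3}\}$.

For $C=K^{1/2}$, for instance, the optimal loss in a uniform orchard has order $K^{-3/4}$. Simultaneous pulses, stripes and travelling plane fronts all lose at least $cK^{-2/3}$.

Here is the heuristic reason. Switching the dose in a cube of volume $\delta$ requires an $H^1$ displacement $\delta^{1/6}$. Switching all cubes in turn therefore takes a time $\tau\approx\delta^{-5/6}/K$. The intermediate doses cost $\delta$, the fluctuation of the state costs $\tau^2$, and the two balance at $\delta=K^{-3/4}$.

This count ignores two difficulties. The boundary of the region already switched must be kept much thinner than one cube, and thinning it uses up $H^1$ displacement. Also, neighbouring points switched at different times create gradients of $\theta$, which are costly. A hierarchy of increasingly flat boxes overcomes both without a logarithmic loss.

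### D. Organization of the paper

Section II introduces a relaxed model, derives a formula for the loss, and solves the relaxed problem in a uniform orchard. Section III contains the lower bounds. In Section IV we construct the sweep and deduce the scaling law and the symmetry breaking. Section V discusses what remains open.

## II. A relaxed model

### A. Specification of the relaxed model

We always assume the following.

**(H1)** $\Omega\subset\mathbb R^3$ is a bounded connected Lipschitz domain. The matrix $A(x)$ is measurable, bounded, symmetric and uniformly positive definite.

**(H2)** $\alpha,k_1,k_2,\theta_0\in L^\infty(\Omega)$. The functions $\alpha,k_1,\theta_0$ have positive lower bounds, $k_2\ge0$, $\theta_0\le1$, and $1/3<\theta_1<1$.

In Sections III and IV we also assume $K,C\ge1$ and

**(H3)** No measurable control attains $J^*$.

Constants, including those implied by $\lesssim$ and $\asymp$, may depend on the data and on $T$. They never depend on $K$, $C$ or $u$.

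Solutions are weak solutions in $L^2(0,T;H^1)\cap H^1(0,T;(H^1)')$. We use the usual energy estimates, comparison principle and adjoint calculus for them [14]. In particular
$$\min\{\operatorname{ess\,inf}\theta_0,\,1-\theta_1\}\le\theta\le1 .$$
The set $U^{K,C}$ is compact in $C([0,T];L^2)$ and $J$ is continuous on it, so the minimum defining $\mathcal E$ exists.

Define
$$a=\frac{1-\theta_1}{2\theta_1}\in(0,1),\qquad \kappa=\frac{(1-\theta_1)(1+\theta_1)^2}{4\theta_1^2},\qquad W(u)=\frac{\theta_1(u-a)^2(1-u)}{1-\theta_1u}.$$
Multiplying by $1-\theta_1u$, one checks that
$$u^2=a^2+\kappa\,(w(u)-w(a))+W(u).\tag{4}$$
Define $G$ on $[1,w(1)]$ by $G(w(u))=u^2$ for $u\le a$, and $G(w(u))=u^2-W(u)$ for $u\ge a$. On $[0,a]$ we have
$$G'(w(u))=2u(1-\theta_1u)^2/\theta_1.\tag{5}$$
This function increases from $0$ to $\kappa$ with strictly positive derivative, because $3\theta_1a<1$. Thus $G$ is convex and $C^1$, and it is affine with slope $\kappa$ on $[w(a),w(1)]$.

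A *relaxed control* is a measurable function $\omega:Q\to[1,w(1)]$. Its state and its cost $\bar J(\omega)$ are obtained by replacing $w(u)$ by $\omega$ and $u^2$ by $G(\omega)$.

### B. Well-posedness of the relaxed model

If $\omega_n$ converges weakly-$*$, the states converge in $L^2(Q)$ by the Aubin–Lions theorem. Their final values then converge in $L^2(\Omega)$ by the energy identity. Since $G$ is convex, $\bar J$ has a minimizer $\bar\omega$. Let $\bar\theta$ be its state, and let $p$ solve the no-flux problem
$$-\partial_tp-\operatorname{div}(A\nabla p)+\alpha\bar\omega p=2\bar\theta,\qquad p(T)=2k_2\bar\theta(T).$$
Put $q=p\bar\theta$ and $S=\alpha q/k_1$. By comparison, $T-t\lesssim q\lesssim1$. The first-order condition is
$$\bar\omega(t,x)\text{ minimizes }G(\omega)-S(t,x)\,\omega\text{ over }[1,w(1)],\quad\text{for a.e. }(t,x).\tag{6}$$

We call any relaxed control satisfying (6) an *extremal*. Fix one, and define its mixing set
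$$\Sigma=\{w(a)<\bar\omega<w(1)\}.$$
On $\Sigma$ write $\bar\omega=(1-\lambda)w(a)+\lambda w(1)$, and set $\lambda=0$ elsewhere. For a control $u$ with state $\theta$, put
$$y=\log(\theta/\bar\theta),\qquad H=u^2-G(\bar\omega)-S\,(w(u)-\bar\omega).$$
By (6), $H\ge u^2-G(w(u))$, and $S=\kappa$ on $\Sigma$. Therefore
$$H\ge0,\qquad H\ge W(u)\ \text{ where }u\ge a,\qquad H=W(u)\ \text{ on }\Sigma.\tag{7}$$

**Proposition 1.** *Let $\psi(y)=e^y-1-y$. Every extremal satisfies $\bar J(\bar\omega)=J^*$, and for every control $u$,*
$$E(u)=\int_Q\Big(k_1H+q\langle A\nabla y,\nabla y\rangle+\alpha p\,\psi(-y)+\bar\theta^2\psi(2y)\Big)+\int_\Omega k_2\bar\theta(T)^2\psi(2y(T)).\tag{8}$$
*Moreover, (H3) holds if and only if $|\Sigma|>0$.*

*Proof.* The state and adjoint equations give
$$\partial_ty=\operatorname{div}(A\nabla y)+\langle A\nabla y,\nabla y+2\nabla\log\bar\theta\rangle+\frac\alpha{\bar\theta}(e^{-y}-1)-\alpha(w(u)-\bar\omega),\tag{9}$$
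$$\partial_tq=\operatorname{div}(2qA\nabla\log\bar\theta-A\nabla q)+\alpha p-2\bar\theta^2 .$$
Consequently
$$\frac d{dt}\int_\Omega qy=\int_\Omega\Big(q\langle A\nabla y,\nabla y\rangle+\alpha p\,\psi(-y)-2\bar\theta^2y-\alpha q\,(w(u)-\bar\omega)\Big).$$
The chain rule is justified by mollification in time, since $qy$ is a smooth function of the bounded weak solutions $\theta,\bar\theta,p$ on their range. Integrate in time, using $y(0)=0$ and $q(T)=2k_2\bar\theta(T)^2$. Since $\theta^2-\bar\theta^2=\bar\theta^2(2y+\psi(2y))$, we find that $J(u)-\bar J(\bar\omega)$ equals the right side of (8), which is nonnegative.

Now take controls $u_n$ with $w(u_n)=\bar\omega$ off $\Sigma$, with $u_n\in\{a,1\}$ on $\Sigma$, and with $w(u_n)\to\bar\omega$ weakly-$*$. By (4), $J(u_n)\to\bar J(\bar\omega)$. Hence $\bar J(\bar\omega)=J^*$, and this value is attained if $|\Sigma|=0$.

Conversely, $E(u)=0$ forces $y=0$ and $H=0$. Then $w(u)=\bar\omega$ by (9), and $u\in\{a,1\}$ on $\Sigma$ by (7). So $|\Sigma|=0$. ∎

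### C. Optimal control of the relaxed model in a uniform orchard

In a uniform orchard we choose an extremal independent of $x$. One is obtained by minimizing $\bar J$ over functions of $t$ alone, for which (1) reduces to the within-host equation of [1]. Put $\theta_s=(k_1\kappa/2)^{1/3}$ and consider the condition
$$1-\theta_1<\theta_s<(1+\theta_1)/2,\tag{10}$$
which is equivalent to $w(a)<1/\theta_s<w(1)$.

**Proposition 2.** *Let the orchard be uniform. Then (H3) implies (10), and (10) implies (H3) for all sufficiently large $T$. Under (H3) there are $t_1<t_2$ such that, up to null sets:*

*(i) $\Sigma=[t_1,t_2]\times\Omega$, and there $\bar\theta=\theta_s$ and $\bar\omega=1/\theta_s$;*

*(ii) on each of $[0,t_1)$ and $(t_2,T]$, $\bar\omega=w(\bar u)$ for a Lipschitz function $\bar u(t)$ with values in $[0,a]\cup\{1\}$.*

*Proof.* We have
$$(\log\bar\theta)'=\alpha(1/\bar\theta-\bar\omega),\qquad q'=\alpha q/\bar\theta-2\bar\theta^2.$$
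On $\Sigma$, $q$ equals $q_s=k_1\kappa/\alpha=2\theta_s^3/\alpha$. Almost everywhere on $\Sigma$ we obtain in turn $q'=0$, $\bar\theta=\theta_s$, $\bar\theta'=0$ and $\bar\omega=1/\theta_s$. So (H3) implies (10).

Assume (10), and put $z=\log(\bar\theta/\theta_s)$ and $P=(q-q_s)z$. Direct calculation gives
$$P'=-\alpha p\,\psi(z)-2\theta_s^2\big(z(e^{2z}-1)+\psi(-z)\big)-\alpha(q-q_s)(\bar\omega-1/\theta_s).$$
By (6), $\bar\omega=w(1)$ where $q>q_s$, and $\bar\omega\le w(a)$ where $q<q_s$. Also $p\le\max\{2k_2,2/\alpha\}$, so $z$ and $P$ are bounded independently of $T$. Using Young's inequality, we get
$$P'\le-c\,(z^2+|q-q_s|)\le-c\,|P|^{2/3}$$
with $c>0$ independent of $T$.

Thus $\{P=0\}$ is an interval, possibly empty, whose complement has length bounded independently of $T$. In its interior $z=0$ and $q=q_s$. Outside it $q\ne q_s$. This proves (i), and (H3) for large $T$.

On each remaining interval, either $S>\kappa$ and $\bar u=1$, or $0\le S<\kappa$ and $G'(w(\bar u))=S$. In the second case $\bar u$ is Lipschitz by (5). ∎

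The values $\theta_1=0.6$ and $k_1=1$, used in the within-host simulations of [1], give $\theta_s=(16/45)^{1/3}\approx0.71$. They satisfy (10).

We call a uniform orchard *steady* if (10) holds, $\theta_0=\theta_s$ and $k_2=\theta_s/\alpha$. We then choose the constant extremal $\bar\omega=1/\theta_s$, for which $p=2\theta_s^2/\alpha$. In this case $\Sigma=Q$, and (H3) holds for every $T$.

## III. Lower bounds for the diffusion model

### A. Oscillation of good controls

Let $u\in U^{K,C}$ and write $E=E(u)>0$. Put $\beta=(1-a)/10$. Fix a smooth nondecreasing function $\Phi$ equal to $0$ on $[0,a+\beta]$ and to $1$ on $[1-\beta,1]$. Define
$$\phi=\Phi(u),\qquad V(t)=|\{x:\ a+\beta<u(t,x)<1-\beta\}| .$$
By (7), (8), Hölder's inequality and the embedding $H^1(\Omega)\subset L^6(\Omega)$,
$$\int_0^TV\lesssim E,\qquad \|\nabla\phi(t)\|_{L^1}\lesssim C\,V(t)^{1/2},\qquad\|\partial_t\phi(t)\|_{L^1}\lesssim K\,V(t)^{5/6}.\tag{11}$$

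We first show that a control whose loss is much smaller than $1/C$ must oscillate in time.

**Proposition 3.** *Let $I\subset(0,T)$ be an open interval and $D\subset\Omega$ an open set, with $|\Sigma\cap(I\times D)|>0$. Put*
$$\mu(h)=\int_{I\cap(I-h)}\|\phi(t+h)-\phi(t)\|_{L^1(D)}\,dt .$$
*There are $c_0,c_1,M>0$, depending only on the data, $I$ and $D$, with the following property. If $E\le c_0/C$, then $\mu(h)\ge c_1$ for some $0<h\le M\sqrt E$.*

*Proof.* Choose a compact set $\Sigma'\subset\Sigma\cap(I\times D)$ of positive measure, and define
$$4c_1=\int_{\Sigma'}\min\{\lambda,1-\lambda\}>0.$$
Let $\varepsilon=M\sqrt E$. A subscript $\varepsilon$ denotes space-time mollification at radius $\varepsilon$, and $\|\cdot\|$ denotes the norm of $L^1(\Sigma')$. We will choose $M$ first and $c_0$ afterwards. Terms $o(1)$ tend to zero with $c_0$ for fixed $M$, uniformly in $u,K,C$.

On a fixed neighbourhood of $\Sigma'$ the weight $q$ is bounded below. By (8), both $y$ and $\nabla y$ are $O(\sqrt E)$ in $L^2$ there. Put
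$$g=\frac{w(u)-\bar\omega}{w(1)-w(a)}.$$
Mollifying (9), and using $\nabla\bar\theta\in L^2(Q)$, gives
$$\|(\alpha g)_\varepsilon\|\lesssim\sqrt E/\varepsilon=1/M .$$
Since $g$ is bounded and translations of $\alpha$ are continuous in $L^1$, we have $\|(\alpha g)_\varepsilon-\alpha g_\varepsilon\|=o(1)$. Hence $\|g_\varepsilon\|\le c/M+o(1)$.

On $\Sigma$, the quantity $g+\lambda-\phi$ is a Lipschitz function of $u$ which vanishes at $a$ and at $1$. By (7),
$$|g+\lambda-\phi|\lesssim\sqrt H+\mathbf 1_{Q\setminus\Sigma}\quad\text{on }Q.$$
The mollification of the right side is $o(1)$ in $L^1(\Sigma')$, and so is $\lambda_\varepsilon-\lambda$. Taking $M$ large and then $c_0$ small, we obtain $\|\phi_\varepsilon-\lambda\|\le c_1$.

On the other hand, $\phi\in\{0,1\}$ outside a set of measure $O(E)$. So $\|\phi-\lambda\|\ge3c_1$ for small $c_0$. Splitting a translation into its time and space parts, we conclude that
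$$2c_1\le\|\phi-\phi_\varepsilon\|\le\sup_{0<h\le\varepsilon}\mu(h)+\varepsilon\|\nabla\phi\|_{L^1(Q)} .$$
By (11) the last term is $O(MCE)$, which is less than $c_1$ for small $c_0$. ∎

### B. Arbitrary controls

**Theorem 4.** *Under (H1)–(H3), $\mathcal E(K,C)\gtrsim R(K,C)$ for all $K,C\ge1$.*

*Proof.* Apply Proposition 3 with $I\times D=Q$. If $E>c_0/C$, we are done because $R\le1/C$. Otherwise $\mu(h)\ge c_1$ for some $h\le M\sqrt E$. Put
$$m(t)=\int_\Omega\phi(t),\qquad m_0=\min\Big\{\frac{c_1}{4T},\frac{|\Omega|}4\Big\},\qquad \mathcal B=\{t:\ m_0<m(t)<|\Omega|-m_0\}.$$
We claim that for $t<t'$,
$$\|\phi(t')-\phi(t)\|_{L^1}\le2m_0+\int_{[t,t']\cap\mathcal B}\|\partial_t\phi\|_{L^1}.\tag{12}$$

This is clear if $[t,t']\subset\mathcal B$. Otherwise, by passing to the first and last points of $[t,t']\setminus\mathcal B$, we may assume $t,t'\notin\mathcal B$. If $m(t)$ and $m(t')$ are both at most $m_0$, or both at least $|\Omega|-m_0$, the left side is at most $2m_0$. In the remaining case $m$ crosses the interval $(m_0,|\Omega|-m_0)$. The integral is then at least $|\Omega|-2m_0$, while the left side is at most $|\Omega|$. This proves (12).

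Integrating (12) with $t'=t+h$ and using (11), we get
$$1\lesssim K\sqrt E\int_{\mathcal B}V^{5/6}.\tag{13}$$
By Hölder's inequality the integral is $O(E^{5/6})$. Hence $E\gtrsim K^{-3/4}$.

For $t\in\mathcal B$, the mean of $\phi(t)$ is at distance at least $m_0/|\Omega|$ from $0$ and from $1$. So either $V(t)\ge|\Omega|/2$, or Poincaré's inequality gives
$$m_0/2\le\big\|\phi(t)-m(t)/|\Omega|\big\|_{L^1}\lesssim C\,V(t)^{1/2}.$$
In both cases $V(t)\gtrsim C^{-2}$, and therefore $V^{5/6}\lesssim C^{1/3}V$ on $\mathcal B$. Now (13) gives $1\lesssim KC^{1/3}E^{3/2}$, that is, $E\gtrsim K^{-2/3}C^{-2/9}$. ∎

### C. Controls depending on two coordinates

A *chart* is a bi-Lipschitz map $\Psi$ from $(0,1)^3$ onto an open set $D\subset\Omega$. We call $u$ *planar in $\Psi$* if $u(t,\Psi(\xi))$ does not depend on $\xi_3$. Nothing is required outside $D$.

**Theorem 5.** *Let the orchard be uniform and satisfy (H3), and let $\Psi$ be a chart. There is $c_\Psi>0$ such that every $u\in U^{K,C}$ which is planar in $\Psi$ satisfies*
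$$E(u)\ge c_\Psi\min\{C^{-1},K^{-2/3}\}.$$

*Proof.* Constants may now depend on $\Psi$. Take $I=(t_1,t_2)$, and let $N(t)$ be the subset of $D$ where $\operatorname{dist}(u(t),\{a,1\})>\beta$. Since $H=W(u)$ on $I\times\Omega$, we have $\int_I|N(t)|\,dt\lesssim E$.

Let $t,t'\in I$ with $|t-t'|\le c/K$. Through $\Psi$, regard $f=|u(t')-u(t)|$ as a function on the unit square. For small $c$ we have $\|f\|_{H^1}\le\beta$. Outside $N(t)\cup N(t')$ there are two possibilities: either $f\le2\beta$ and $\phi(t)=\phi(t')$, or $f\ge8\beta$.

Put $f_1=\min\{(f-2\beta)_+,6\beta\}$. By Chebyshev's inequality, $f_1$ vanishes on at least three quarters of the square. Its gradient vanishes almost everywhere outside $N(t)\cup N(t')$. The Sobolev–Poincaré inequality in the plane gives
$$|\{f\ge8\beta\}|\lesssim\|f_1\|_{L^2}^2\lesssim\|\nabla f_1\|_{L^1}^2\lesssim\big(|N(t)|+|N(t')|\big)\|\nabla f\|_{L^2}^2 .$$
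It follows that
$$\|\phi(t')-\phi(t)\|_{L^1(D)}\lesssim|N(t)|+|N(t')|.$$
Thus $\mu(h)\lesssim E$ for $h\le c/K$. Since $\mu$ is subadditive, $\mu(h)\lesssim(1+Kh)E$ for all $h$. By Proposition 3, either $E>c_0/C$ or $1\lesssim E+KE^{3/2}$. ∎

## IV. A sweeping strategy

### A. Specification of the sweep

We use coordinates, obtained by a translation and a dilation, in which $\Omega\subset[1/4,3/4]^3$. Norms and volumes computed in these coordinates are equivalent to the original ones.

**Proposition 6.** *There is $c_*\ge1$ with the following property. For every $\delta\in(0,1]$ there is a Lipschitz path $\gamma:[0,1]\to H^1(\Omega;[0,1])$, with $\gamma(0)=0$ and $\gamma(1)=1$, such that:*

*(i) $\|\gamma'(s)\|_{H^1}\le c_*\delta^{-5/6}$ for almost every $s$;*

*(ii) $\|\nabla\gamma(s)\|_{L^2}\le c_*\delta^{-1/2}$, and $\nabla\gamma=0$ if $\delta=1$;*

*(iii) $|\{0<\gamma(s)<1\}|\le c_*\delta$;*

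*(iv) $\gamma(s,x)=\mathbf 1_{\{x_1<s\}}$ whenever $|x_1-s|>c_*\delta^{4/15}$.*

*Proof.* For $\delta=1$ take $\gamma(s)=s$. Otherwise we may change $\delta$ by a bounded factor and assume $\delta=r^3$, with $r=32^{-n}$ and $n\ge1$.

*Step 1: boxes.* For $0\le j\le n$, divide $[0,1]^3$ into a grid of *boxes of level $j$*, with sides $d_j\times b_j\times b_j$, where
$$d_j=2^jr,\qquad b_j=32^jr .$$
A box of level $j+1$ consists of $2^{11}$ boxes of level $j$. The boxes of level $0$ are cubes. Those of level $n$ are slabs of thickness $\rho=d_n=\delta^{4/15}$.

Number the cubes from $1$ to $N=r^{-3}$ so that the cubes of every box are consecutive, and so that the slabs come in order of increasing $x_1$. Let $B_{i,j}$ be the box of level $j$ containing cube $i$. Let $\Lambda_m$ be the union of the first $m$ cubes, and $\Gamma_m(\varepsilon)$ the closed $\varepsilon$-neighbourhood of $\partial\Lambda_m$. Write $kB$ for the box $B$ dilated by the factor $k$ about its centre.

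For $\varepsilon\le2r$, every $m$, and every box $B$ of level $j$, we have
$$|\Gamma_m(\varepsilon)|\lesssim\varepsilon,\qquad|\Gamma_m(\varepsilon)\cap7B|\lesssim\varepsilon b_j^2 .\tag{14}$$
Indeed, $\Lambda_m$ is the union of a block $[0,k\rho]\times[0,1]^2$ and of fewer than $2^{11}$ boxes of each level $l<n$. The block contributes $O(\varepsilon)$ and each box of level $l$ contributes $O(\varepsilon b_l^2)$. Summing the geometric series proves the first bound. It also handles the levels $l<j$ in the second.

The other pieces have their boundaries in planes of the grid of level $j$. Only boundedly many of these planes come within $\varepsilon$ of $7B$, and each contributes $O(\varepsilon b_j^2)$. This proves (14).

*Step 2: widths and cutoffs.* Put $\varepsilon_j=\delta+2^{-11j}r$. Then
$$\delta\le\varepsilon_j\le2r,\qquad\varepsilon_{j+1}\le\varepsilon_j\le2^{11}\varepsilon_{j+1},\qquad\varepsilon_jb_j^2=\delta\,(b_j^2+2^{-j}).\tag{15}$$
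Let $\eta_\varepsilon$ be a standard nonnegative mollifier of radius $\varepsilon$, and put $g_{m,j}=\mathbf 1_{\Lambda_m}*\eta_{\varepsilon_j}$.

For each box $B$ choose a cutoff $0\le\zeta_B\le1$, equal to $1$ on $5B$ and to $0$ outside $7B$, with $|\nabla\zeta_B|\lesssim1/r$. Write $\zeta_{i,j}=\zeta_{B_{i,j}}$. Every side at least doubles from one level to the next, so $7B_{i,j}\subset5B_{i,j+1}$. Hence $\zeta_{i,j}\le\zeta_{i,j+1}$.

For a box $B$ of level $j<n$, put
$$e_{m,B}=\zeta_B\,(g_{m,j}-g_{m,j+1}).$$
This function is bounded by $1$, has gradient $O(1/\varepsilon_j)$, and vanishes outside $\Gamma_m(\varepsilon_j)\cap7B$. By (14),
$$|\operatorname{supp}e_{m,B}|\lesssim\varepsilon_jb_j^2,\qquad\|e_{m,B}\|_{H^1}\lesssim b_j\varepsilon_j^{-1/2}.\tag{16}$$

*Step 3: vertices of the path.* Define
$$\begin{aligned}F_{m,i}&=g_{m,n}+\sum_{j<n}e_{m,B_{i,j}}\\&=\zeta_{i,0}\,g_{m,0}+\sum_{0<j<n}(\zeta_{i,j}-\zeta_{i,j-1})\,g_{m,j}+(1-\zeta_{i,n-1})\,g_{m,n}.\end{aligned}\tag{17}$$
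This is a smoothing of $\mathbf 1_{\Lambda_m}$ whose transition layer is thick near cube $i$ and thinner farther away. The second expression is a convex combination, so $0\le F_{m,i}\le1$.

The first expression and (14)–(16) give
$$\|\nabla F_{m,i}\|_{L^2}\lesssim\delta^{-1/2}\Big(1+\sum_jb_j\Big)\lesssim\delta^{-1/2},\qquad|\{F_{m,i}\ne\mathbf 1_{\Lambda_m}\}|\lesssim\varepsilon_n+\sum_j\varepsilon_jb_j^2\lesssim\delta .$$

Let $\gamma$ follow the polygon with successive vertices
$$F_{0,1},\ F_{1,1},\ F_{1,2},\ F_{2,2},\ \dots,\ F_{N-1,N},\ F_{N,N}.$$
On $\Omega$ it runs from $0$ to $1$. Property (ii) follows by convexity. Property (iii) holds because consecutive sets $\Lambda_m$ differ by one cube, of volume $\delta$.

*Step 4: length.* Assign to cube $i$ the segments ending at $F_{i-1,i}$ and at $F_{i,i}$. We bound the $H^1$ length assigned to one slab.

Each difference $g_{i,j}-g_{i-1,j}$ is supported in $5B_{i,0}$, where all the cutoffs in (17) equal $1$. Hence
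$$F_{i,i}-F_{i-1,i}=\mathbf 1_{B_{i,0}}*\eta_{\varepsilon_0},$$
which has $H^1$ norm $O(r^{1/2})$. A slab contains $\rho r^{-3}$ cubes, so these segments contribute $O(\rho r^{-5/2})=O(\rho\delta^{-5/6})$.

In $F_{i-1,i}-F_{i-1,i-1}$, the terms of level $j$ in the first line of (17) cancel unless cube $i$ is the first cube of $B_{i,j}$. This happens $\rho/(d_jb_j^2)$ times per slab. By (15) and (16), these segments contribute at most a constant times
$$\sum_{j<n}\frac{\rho}{d_j\,(\varepsilon_jb_j^2)^{1/2}}\le\frac{\rho}{r\sqrt\delta}\sum_{j<n}2^{-j/2}\lesssim\rho\,\delta^{-5/6}.$$

Traverse the part assigned to the $k$-th slab at constant speed for $s\in[(k-1)\rho,k\rho]$. This gives (i). For these $s$, the sets $\Lambda_m$ involved contain the first $k-1$ slabs and lie in the first $k$. Thus $\gamma(s,x)=\mathbf 1_{\{x_1<s\}}$ for $x\in\Omega$ with $|x_1-s|>\rho+2r$, which gives (iv). ∎

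### B. Response of the diffusion model

The switching times of the sweep are not regular functions of $x$. The next estimate allows for this, because its last term involves no space derivative.

**Proposition 7.** *Let the orchard be uniform and let $u$ be a control. Suppose that*
$$f:=\alpha\bar\theta\,(\bar\omega-w(u))=f_0+\partial_tZ+\partial_tY,$$
*where $Z$ and $Y$ are Lipschitz from $\mathbb R$ to $L^2(\Omega)$ and vanish outside $(0,T)$, and $Z\in L^2(0,T;H^1)$. Then*
$$E(u)\lesssim\int_QH+\|f_0\|^2_{L^2(0,T;(H^1)')}+\|Z\|^2_{L^2(0,T;H^1)}+[Y]^2,$$
*where*
$$[Y]^2=\int_0^\infty\|Y(\cdot+h)-Y\|^2_{L^2(\mathbb R\times\Omega)}\,\frac{dh}{h^2}.$$

*Proof.* Let $L:H^1\to(H^1)'$ be the operator $-\operatorname{div}(A\nabla\cdot)$ with the no-flux condition. The difference $v=\theta-\bar\theta$ solves
$$\partial_tv+Lv+\alpha w(u)v=f,\qquad v(0)=0.\tag{18}$$
Put $\|v\|_X^2=\|v\|_{L^2(0,T;H^1)}^2+\|v(T)\|_{L^2}^2$. Since $\nabla\bar\theta=0$, formula (8) gives $E\lesssim\int_QH+\|v\|_X^2$.

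For fixed $u$, equation (18) is linear, so we treat the three parts of $f$ separately. For $f_0$ we use the energy estimate. For $\partial_tZ$ we apply it to $v-Z$, which solves (18) with right side $-LZ-\alpha w(u)Z$.

For $\partial_tY$, let $z$ solve $\partial_tz+(L+1)z=\partial_tY$ on $\mathbb R$, with $z=0$ for $t\le0$. Expand in an orthonormal eigenbasis of $L+1$, with eigenvalues $\nu_k\ge1$, and take the Fourier transform in time. Then
$$\nu_k|\hat z_k(\xi)|^2=\frac{\nu_k\xi^2}{\nu_k^2+\xi^2}\,|\hat Y_k(\xi)|^2\le\frac{|\xi|}2\,|\hat Y_k(\xi)|^2 .$$
By Plancherel's theorem, $[Y]^2$ is a constant multiple of $\sum_k\int|\xi||\hat Y_k|^2d\xi$. Hence $\|z\|_{L^2(\mathbb R;H^1)}\lesssim[Y]$.

The energy identity on $(T,\infty)$ then gives $\|z(T)\|_{L^2}\lesssim[Y]$. Finally, $v-z$ solves (18) with right side $(1-\alpha w(u))z$, so $\|v-z\|_X\lesssim[Y]$. ∎

### C. Optimal control of the diffusion model

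**Theorem 8.** *Let the orchard be uniform and satisfy (H3). Then for all $K,C\ge1$,*
$$\mathcal E(K,C)\lesssim\max\{K^{-3/4},\,K^{-2/3}C^{-2/9}\}.\tag{19}$$
*Consequently $\mathcal E(K,C)\asymp R(K,C)$ for $1\le C\le K^{3/4}$. If the orchard is steady, then $\mathcal E(K,C)\asymp R(K,C)$ for all $K,C\ge1$.*

*Proof.* The lower bounds are Theorem 4. Since $J$ is bounded, it suffices to prove (19) for large $K$.

*Step 1: parameters.* Let $\gamma$ be the path of Proposition 6 for
$$\delta=\min\{1,\ \max\{K^{-3/4},c_*^2C^{-2}\}\}.$$
Extend it by $0$ for $s<0$ and by $1$ for $s>1$. Put
$$\tau_0=K^{-1/3}\delta^{1/18},\qquad\sigma=c_*\delta^{-5/6}/K=c_*\tau_0^3/\delta .$$
The right side of (19) is comparable to $\tau_0^2$. From $\delta\ge K^{-3/4}$ we get $\tau_0^2\le\delta$ and $1/K\le\tau_0^2$. In particular,
$$\sigma\le c_*\tau_0,\qquad\sigma\delta^{4/15}\le c_*\tau_0^{23/15}.\tag{20}$$

*Step 2: the control.* Outside $[t_1,t_2]$ take $u=\bar u$, as given by Proposition 2. At each end of $[t_1,t_2]$, reserve a time $|\Omega|^{1/2}/K$ for a linear, spatially constant ramp between $\bar u$ and $a$. If that end is $0$ or $T$, simply use the value $a$.

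On the remaining interval $\lambda\in(0,1)$ is constant. Divide this interval into equal periods of length $\tau\asymp\tau_0$, with $\tau\le1$ and $\sigma\le\tau\min\{\lambda,1-\lambda\}$. This is possible for large $K$ by (20). In each period, with $t$ measured from its start, set
$$u=a+(1-a)\chi,\qquad\chi(t)=\gamma\Big(\frac t\sigma\Big)-\gamma\Big(\frac{t-\lambda\tau}\sigma\Big).$$
One sweep raises the dose to $1$, and a later one lowers it to $a$. They do not overlap, so $0\le\chi\le1$. By Proposition 6(i) and (ii), $u\in U^{K,C}$ for large $K$.

*Step 3: intermediate doses.* Let $\mathcal T\subset Q$ be the union of the ramps and of the set $\{0<\chi<1\}$. By Proposition 6(iii),
$$|\mathcal T|\lesssim1/K+\delta\sigma/\tau\lesssim\tau^2 .$$
The function $H$ is bounded and vanishes outside $\mathcal T$. So $\int_QH\lesssim\tau^2$.

Put $c_2=\alpha\theta_s(w(1)-w(a))$. Define $f_0=f-c_2(\lambda-\chi)$ on the periods, and $f_0=f$ elsewhere. This function is also bounded and vanishes outside $\mathcal T$. So $\|f_0\|_{L^2(Q)}^2\lesssim\tau^2$.

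*Step 4: comparison with plane fronts.* In each period put
$$\chi^0=\mathbf 1_{\{\sigma x_1<t\le\sigma x_1+\lambda\tau\}},\qquad Z=c_2\int_0^t(\lambda-\chi^0),\qquad Y=c_2\int_0^t(\chi^0-\chi).$$
For every $x$, both $\chi$ and $\chi^0$ have integral $\lambda\tau$ over a period. Hence $Z$ and $Y$ vanish at the ends of each period. We extend them by zero outside the periods. Then $f=f_0+\partial_tZ+\partial_tY$, and $|Z|+|\nabla Z|\lesssim\tau$.

Let $\ell=\tau^{23/15}$. By Proposition 6(iv) and (20), for each $x$ the bounded function $\partial_tY$ vanishes outside a set of times of measure $O(\ell)$ in each period. Therefore
$$|Y(t+h,x)-Y(t,x)|\lesssim\min\{h,\ell\},\qquad\int_{\mathbb R}|Y(t+h,x)-Y(t,x)|\,dt\lesssim\ell\min\{h/\tau,1\}.$$
Multiplying these two bounds and integrating, we find
$$[Y]^2\lesssim\frac{\ell^2}\tau\Big(2+\log\frac\tau\ell\Big)\lesssim\tau^{31/15}\Big(2+\log\frac1\tau\Big)\lesssim\tau^2 .$$
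Proposition 7 now gives $E(u)\lesssim\tau^2$, which is (19).

*Step 5: the steady orchard.* It remains to show that $\mathcal E\lesssim1/C$ for large $C$. Take $u=a+(1-a)\chi(x_1)$, independent of time. Here $\chi$ has period $l$ and mean $\lambda$, and it equals $0$ or $1$ except on two linear ramps of length $l^3$ in each period. Then $\|\nabla u\|_{L^2}\lesssim l^{-2}$, so $u\in U^{K,C}$ for a suitable $l\asymp C^{-1/2}$.

The ramps have measure $O(l^2)$. Hence $\int_QH\lesssim l^2$, and $f$ differs from $c_2(\lambda-\chi)$ by $O(l)$ in $L^2$. Moreover, $\lambda-\chi$ is the $x_1$-derivative of a function bounded by $l$. Integration by parts and the trace theorem give $\|\lambda-\chi\|_{(H^1)'}\lesssim l$. Proposition 7 with $Z=Y=0$ yields $E(u)\lesssim l^2\asymp1/C$. ∎

For $C=1$ the control of Step 2 is spatially constant. So the order $K^{-2/3}$ in Theorem 5 cannot be improved. We can now answer the question of the introduction.

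**Corollary 9.** *Let the orchard be uniform and satisfy (H3), and let $\Psi$ be a chart. There is $C_0\ge1$ such that, whenever $C_0\le C\le K^{3/4}/C_0$, every minimizer $u$ of $J$ over $U^{K,C}$ has the following properties.*

*(i) It is not planar in $\Psi$. In particular, it is not spatially uniform.*

*(ii) $\|\partial_tu\|_{L^\infty(Q)}\gtrsim K\min\{C^{1/3},K^{1/8}\}$.*

*(iii) If $\Omega$ is a ball and $A$ is a constant multiple of the identity, then $u$ is invariant under only finitely many rotations. There is thus a three-parameter family of minimizers.*

*Proof.* In this range $K\ge C_0^{8/3}$, and (3) gives
$$CR\le C_0^{-1},\qquad K^{2/3}R\le C_0^{-2/9}.$$
Since $E(u)\lesssim R$, Theorem 5 proves (i) for large $C_0$.

For large $C_0$ we also have $E(u)\le c_0/C$, with $c_0$ given by Proposition 3 for $I\times D=Q$. That proposition and (11) yield
$$1\lesssim\sqrt E\,\|\partial_t\phi\|_{L^1(Q)}\lesssim E^{3/2}\|\partial_tu\|_{L^\infty(Q)}.$$
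This proves (ii), because $R^{-3/2}=K\min\{C^{1/3},K^{1/8}\}$.

For (iii), increase $C_0$ so that (i) also holds in a fixed chart of cylindrical coordinates, with $\xi_3$ the angular variable. Rotations preserve $J$ and $U^{K,C}$. The rotations fixing $u$ form a closed subgroup of $SO(3)$. If it were infinite, it would contain all rotations about some axis. A rotated copy of $u$ would then be a minimizer which is planar in the cylindrical chart, contrary to (i). ∎

## V. Discussion

The bounds (2) serve in [1] to obtain compactness. When the unrestricted problem has no solution, they also shape the optimal treatment. In the range of Corollary 9, a uniform orchard must be treated nonuniformly, and the dose must somewhere change much faster than $K$. Theorem 5 shows that the gain over the exponent $2/3$ in this range is unavailable to planar controls when $C\le K^{2/3}$. For $K^{3/8}\le C\le K^{3/4}$, increasing $C$ does not change the order of the loss at all.

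Several questions remain open. For nonuniform orchards we have proved only the lower bound. For uniform orchards which are not steady, and $C>K^{3/4}$, our bounds are $C^{-1}\lesssim\mathcal E\lesssim K^{-3/4}$; the stripes of Step 5 would then have to be created or removed during the season, and we have not determined what this costs. Finally, the sweep attains the optimal order, but we have not shown that exact minimizers share its hierarchical form.

These conclusions depend on measuring the speed of the control in $H^1$. A pointwise bound $|\partial_tu|\le K$ would exclude the concentration in Corollary 9(ii). The choice of this norm is therefore part of the modelling, and in an application it should reflect what the spraying equipment can do.
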